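# Rapid Mixing of Local Samplers in Unitarily Invariant Matrix Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior sampling for a Hermitian matrix with known spectrum and uniformly random eigenvectors, observed in additive noise. The posterior lives on the unitary group and is far from log-concave. We prove that it satisfies a Poincaré inequality with a polynomial constant for every spectrum, every observation and every log-concave, unitarily invariant noise law. Consequently, Langevin dynamics and a random-walk Metropolis chain mix in polynomial time from a uniformly random start. Under Gaussian noise the posterior is the Harish-Chandra–Itzykson–Zuber (HCIZ) distribution, and the constant depends only on the rank and spread of the signal. It is independent of the data, the temperature and the ambient dimension. A similar guarantee holds for complex matrix factorization of any width. All results follow from one universal inequality for Gibbs measures whose potential is a convex function of a moment map.

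## 1 Introduction

Principal component analysis and covariance cleaning both try to recover the eigenvectors of a matrix from a noisy copy. In a standard Bayesian model one observes

$$Y=U_\star BU_\star^*+W,$$

where $B$ is a known $n\times n$ Hermitian matrix, $U_\star$ is Haar distributed on $\mathrm U(n)$, and $W$ has density proportional to $e^{-\Phi(W)}$. The posterior is

$$\pi(dU)\propto\exp\big(-\Phi(Y-UBU^*)\big)\,dU. \tag{1}$$

The same measure defines the exponential mechanism for private matrix approximation with loss $\Phi$. In practice such measures are sampled with local Markov chains (Hoff, 2009; Chaudhuri et al., 2013). Three obstacles stand in the way of a guarantee.

- **Arbitrary rank.** Even for quadratic $\Phi$, the potential can have $n!$ critical points on the orbit of $B$.
- **Arbitrary temperature.** Curvature criteria apply when the noise is strong, and landscape arguments apply when it is weak. Neither covers the range in between.
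- **Non-Gaussian noise.** The efficient sampler of Leake et al. (2021) needs a log-density that is linear in $UBU^*$, which corresponds to Gaussian noise.

Ge et al. (2021) observed that rapid mixing was unknown even at rank one, and singled out arbitrary rank and temperature as an open problem. This leads to the following question.

> *Do local Markov chains sample (1) efficiently at every rank and temperature, and does this hold beyond Gaussian noise?*

### 1.1 Our contributions: an overview

We show that they do whenever the noise is log-concave and unitarily invariant.

**Theorem 1 (Informal).** *Let $\Phi$ be convex and unitarily invariant, and let $B,Y$ be arbitrary. Langevin dynamics and random-walk Metropolis for (1) mix in polynomial time. If $B$ and $Y$ have simple spectra, the relaxation time of Langevin dynamics is bounded uniformly over all such $\Phi$, and hence over all temperatures.*

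To our knowledge, this is the first rapid-mixing guarantee for local dynamics on the HCIZ distribution with two arbitrary spectra. It also appears to be the first polynomial-time sampler for (1) at general rank with non-Gaussian noise.

Our proof uses the complex structure. Ge et al. (2021) work with real matrices, and we do not settle the real case.

| reference | field | signal | noise | temperature | method |
|---|---|---|---|---|---|
| Moitra and Risteski (2020) | real | factorized | Gaussian | low | Langevin |
| Ge et al. (2021) | real | rank one | Gaussian | any | rejection sampling |
| Leake et al. (2021) | complex | any spectrum | Gaussian | any | reduction to a polytope |
| **Theorems 2 and 3** | complex | any spectrum | log-concave, invariant | any | Langevin, Metropolis |

*Table 1: Sampling guarantees for matrix denoising.*

### 1.2 Related work

**Sampling on matrix manifolds.** Leake et al. (2021) map the HCIZ distribution to a log-linear density on the Gelfand–Tsetlin polytope and call a log-concave sampler. This gives no bound for dynamics on the orbit itself. Poincaré inequalities for nonconvex potentials at low temperature appear in Moitra and Risteski (2020) and Gong et al. (2025). Gheissari et al. (2026) study mixing times for spiked random matrices on the sphere.

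**Rotationally invariant denoising.** Bun et al. (2016) and Pourkamali et al. (2023) study estimation at growing rank, and Barbier et al. (2023) study rank-one signals in non-Gaussian invariant noise. These works concern estimation error as $n\to\infty$. Our results concern the whole posterior at finite $n$.

**Moment maps and spectral gaps.** Kirwan (1984) showed that the squared norm of a moment map has no spurious local minima. Our key inequality is a positive-temperature counterpart. Klartag (2013) used toric Kähler geometry to prove Poincaré inequalities for log-concave measures.

The closest technique is that of Wang and Yang (2025), who bound the first eigenvalue of the unweighted Laplacian under positive holomorphic sectional curvature. The use of a Bochner identity that is quartic in the gradient is their idea. We show that, on invariant functions, it tolerates any invariant convex function of a moment map as a potential.

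We also use two classical constructions: the shifting trick of Guillemin and Sternberg (1982), and the quiver description of flag manifolds (see Nakajima, 1994).

## 2 Problem formulation

### 2.1 Model and assumptions

Let $n\ge2$, and let $B,Y$ be any Hermitian matrices. We do not require $Y$ to be drawn from the model. Write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_F$ for the Frobenius norm. Manifolds of matrices carry the Frobenius metric, and $|\cdot|$ denotes the resulting length of a vector.

**Assumption 1.** *The function $\Phi$ is real-valued and convex on Hermitian matrices, and $\Phi(UWU^*)=\Phi(W)$ for all unitary $U$.*

Examples include $n\operatorname{tr}\psi(W)$ for convex $\psi$, and any positive multiple of the operator or nuclear norm. We use the following parameters.

- The spread is $s=s(B)+s(Y)$, where $s(M)=\lambda_{\max}(M)-\lambda_{\min}(M)$.
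- The gap $\gamma\ge0$ is the smallest spacing between consecutive eigenvalues of $B$ or of $Y$.
- $L>0$ is a Lipschitz constant of $\Phi$, in operator norm, on $\{W:\|W\|\le\|Y\|+\|B\|\}$. We set $\Lambda=1+Ls$.

The *Poincaré constant* $C_P(\pi)$ is the least constant such that $\operatorname{Var}_\pi f\le C_P(\pi)\,\mathbb E_\pi|\nabla f|^2$ for all smooth $f$.

### 2.2 Two local samplers

Put $E(U)=\Phi(Y-UBU^*)$. Both samplers start from the Haar measure $\nu_0$. The oscillation of $E$ is at most $Ls$, so $\chi^2(\nu_0\|\pi)\le e^{Ls}$.

**Langevin dynamics.** For smooth $\Phi$, this is the diffusion on $\mathrm U(n)$ with generator $\Delta-\langle\nabla E,\nabla\cdot\rangle$. Its $\chi^2$-divergence from $\pi$ decays at least as fast as $e^{-2t/C_P(\pi)}$. It therefore reaches total variation distance $\varepsilon$ by time $C_P(\pi)(\Lambda+\log(1/\varepsilon))$.

**Random-walk Metropolis.** Let $\delta=1/(2\Lambda)$. With probability $1/2$ the chain stays at $U$. Otherwise it draws $\Omega$ uniformly from the skew-Hermitian matrices with $\|\Omega\|_F\le\delta$ and proposes

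$$U'=R(\Omega)U,\qquad R(\Omega)=(I+\Omega)(I-\Omega)^{-1}.$$

It accepts with probability $\min\{1,e^{E(U)-E(U')}\}$. A step costs $O(n^3)$ arithmetic operations and one evaluation of $\Phi$.

## 3 Main results

### 3.1 The log-concave noise setting

**Theorem 2.** *Under Assumption 1,*

$$C_P(\pi)\le\min\Big\{\frac{n^2s}{6\gamma},\ n^3\Lambda\Big\},$$

*where the first entry is read as $\infty$ if $\gamma=0$.*

**Theorem 3.** *Under Assumption 1, the Metropolis chain is within total variation distance $\varepsilon$ of $\pi$ after $800\,n^7\Lambda^3(\Lambda+\log(1/\varepsilon))$ steps.*

**Temperature and eigengaps.** The first bound in Theorem 2 does not involve $\Phi$. The second allows repeated eigenvalues, so it covers signals of every rank. We have not optimized the exponents in Theorem 3.

**Bayes-optimal estimation.** The average of $UBU^*$ over $m$ independent posterior samples has mean squared error $(1+1/m)\,\mathrm{MMSE}$ in Frobenius norm. Using $\varepsilon$-accurate samples adds at most $m\varepsilon n\,s(B)^2$. Theorem 3 therefore approaches the exact Bayes risk at finite $n$.

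**Convexity is needed.** Take $n=2$ and $B=Y=\operatorname{diag}(1,0)$. Let $\Phi(W)=\beta x^2(2-x)^2$ with $x=\|W\|_F^2$. The potential has minima at $x=0$ and $x=2$, separated by a barrier of height $\beta$. Hence $C_P(\pi)$ grows exponentially in $\beta$.

### 3.2 The Gaussian setting

For $\Phi(W)=\beta\|W\|_F^2$, the matrix $X=UBU^*$ follows the HCIZ distribution

$$\pi_A(dX)\propto e^{\operatorname{tr}(AX)}\,dX\quad\text{on }\mathcal O_B=\{UBU^*:U\in\mathrm U(n)\},$$

with $A=2\beta Y$. Here the dependence on the data disappears.

**Theorem 4.** *Let $r=\operatorname{rank}(B-\lambda_{\min}(B)I)\ge1$. For every Hermitian $A$,*

$$C_P(\pi_A)\le\frac{(r+1)^2\,s(B)^2}{6}.$$

**Comparison with Leake et al. (2021).** Their sampler runs in time polynomial in the bit length of $A$, so it is preferable to Theorem 3 when $\|A\|$ is very large. Theorem 4 instead shows that Langevin dynamics on $\mathcal O_B$ has no bottleneck for any $A$. The order $s(B)^2$ cannot be improved, since $n=2$ and $A=0$ give $C_P=s(B)^2/4$.

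### 3.3 The factorized setting

When the spectrum is unknown, a common choice is the measure

$$\pi_{\rm fac}(dZ)\propto\exp\big(-\beta\|ZZ^*-Y\|_F^2\big)\,dZ,\qquad Z\in\mathbb C^{n\times r}.$$

This is the complex version of the model of Moitra and Risteski (2020).

**Theorem 5.** *For every $r\ge1$, $\beta>0$ and Hermitian $Y$,*

$$\operatorname{Var}_{\pi_{\rm fac}}f\le 9r\big(2\|Y\|+\sqrt{2n/\beta}\big)\,\mathbb E_{\pi_{\rm fac}}|\nabla f|^2$$

*for all smooth $f$ with bounded gradient such that $f(ZQ)=f(Z)$ for all $Q\in\mathrm U(r)$.*

## 4 Analysis

This section gives the main steps. Longer calculations are in the appendices.

### 4.1 Preliminaries: a universal inequality on the sphere

Let a compact Lie group $K$ act unitarily on $\mathbb C^d$. A Hermitian matrix $T$ is a *generator* if $t\mapsto e^{itT}$ is the action of a one-parameter subgroup of $K$. The forms $z^*Tz$ are the coordinates of the moment map.

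We call a potential $V$ *admissible* if it is $K$-invariant and

$$V(z)=\Psi(z^*T_1z,\dots,z^*T_mz)$$

for generators $T_j$ and a smooth convex $\Psi$. Sums and positive multiples of admissible potentials are admissible.

**Proposition 1.** *Let $V$ be admissible, and let $\nu\propto e^{-V}$ on the sphere $\{|z|=\rho\}$. Every smooth $f$ that is invariant under $K$ and under $z\mapsto e^{it}z$ satisfies*

$$\operatorname{Var}_\nu f\le\frac{\rho^2}{6}\,\mathbb E_\nu|\nabla f|^2. \tag{2}$$

The constant is independent of $d$, $K$ and $\Psi$. It cannot be smaller than $\rho^2/8$, which is its value for $d=2$, trivial $K$ and $V=0$.

### 4.2 Proof roadmap

- *Step I: quartic identities.* We prove Proposition 1 by integrating three identities for an eigenfunction.
- *Step II: lifting an orbit.* We realize an orbit through the zero set of an admissible penalty, to which Proposition 1 applies in a limit.
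- *Step III: removing torus invariance.* A Fourier argument passes from torus-invariant functions to all functions.

### 4.3 Step I: quartic identities

By scaling, take $\rho=1$. Phase-invariant functions are functions on $\mathbb{CP}^{d-1}$ with the quotient metric, and the gradient norms agree. The operator $\mathcal L=\Delta-\langle\nabla V,\nabla\cdot\rangle$ is self-adjoint in $L^2(\nu)$, has discrete spectrum and commutes with $K$. It thus suffices to take a real, smooth, nonconstant, $K$-invariant $f$ with

$$\mathcal Lf=-4\lambda f$$

and show that $\lambda\ge3/2$.

In the chart $w\mapsto[1:w]$, the inverse metric is $g^{a\bar b}=(1+|w|^2)(\delta_{ab}+w_a\bar w_b)$. Subscripts on scalar functions denote Wirtinger derivatives, and repeated indices are summed. Define the coordinate-free objects

$$v=g^{a\bar b}f_{\bar b}\,\partial_a,\qquad u=vf=\tfrac14|\nabla f|^2,\qquad H_{a\bar b}=f_{a\bar b},$$

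$$q_a=H_{a\bar b}\overline{v^b},\qquad p_a=u_a-q_a,\qquad h=q_av^a,\qquad \sigma=p_av^a.$$

Norms and inner products of these tensors use the Hermitian metric $g$. Then $h$ is real and $|v|^2=u$, so

$$|\sigma|\le|p|\sqrt u,\qquad |h|\le|H|\,u. \tag{3}$$

**Lemma 1.** *With expectations under $\nu$,*

$$\mathbb E\big[u|H|^2+|q|^2+\operatorname{Re}\langle p,q\rangle\big]\le\lambda\,\mathbb Eu^2, \tag{4}$$

$$\mathbb E\big[2u^2+2|p|^2-|q|^2-\operatorname{Re}\langle p,q\rangle\big]=\lambda\,\mathbb E\big[f(\operatorname{Re}\sigma-h)\big], \tag{5}$$

$$\mathbb E\big[u^2+f(\operatorname{Re}\sigma+h)\big]=\lambda\,\mathbb E[f^2u]. \tag{6}$$

The proof is in Appendix A.

*Proof of Proposition 1.* Adding (4) and (5) gives

$$\mathbb E\big[2u^2+2|p|^2+u|H|^2\big]\le\lambda\,\mathbb E\big[u^2+f(\operatorname{Re}\sigma-h)\big]. \tag{7}$$

By (3) and completing squares,

$$2|p|^2\ge\tfrac{4\lambda}{3}f\operatorname{Re}\sigma-\tfrac{2\lambda^2}{9}f^2u,\qquad u|H|^2\ge-\tfrac{2\lambda}{3}fh-\tfrac{\lambda^2}{9}f^2u.$$

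Add these, take expectations, and eliminate $\mathbb E[f^2u]$ using (6). The result is

$$\mathbb E\big[2|p|^2+u|H|^2\big]\ge\lambda\,\mathbb E\big[f(\operatorname{Re}\sigma-h)\big]-\tfrac\lambda3\,\mathbb Eu^2.$$

Substituting into (7) yields $2\,\mathbb Eu^2\le\frac{4\lambda}3\mathbb Eu^2$. Since $f$ is nonconstant, $\lambda\ge3/2$. ∎

### 4.4 Step II: lifting an orbit

Fix $1\le r\le n-1$ and numbers $b_1\ge\dots\ge b_r\ge b_{r+1}=\dots=b_n=0$ with $b_1>0$. A *chain* is a tuple $z=(Z_1,\dots,Z_r)$, where $Z_k\in\mathbb C^{(k+1)\times k}$ for $k<r$ and $Z_r\in\mathbb C^{n\times r}$.

Unitary matrices act on chains by $Z_k\mapsto Q_{k+1}Z_kQ_k^*$. The tuples $(Q_1,\dots,Q_r)$ form the *inner* group, and $Q_{r+1}\in\mathrm U(n)$ is the *outer* factor. With $Z_0Z_0^*=0$, set

$$X(z)=Z_rZ_r^*,\qquad D_k=Z_k^*Z_k-Z_{k-1}Z_{k-1}^*,\qquad P_b(z)=\sum_{k=1}^r\|D_k-(b_k-b_{k+1})I\|_F^2.$$

For Hermitian $S$, the form $\operatorname{tr}(SD_k)$ comes from the generator of $Q_k=e^{-itS}$. Likewise $\operatorname{tr}(SX)$ comes from the generator of $Q_{r+1}=e^{itS}$. Hence $P_b$ is admissible for the inner group. It is also invariant under the outer factor.

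**Lemma 2.**

*(a) The set $\{P_b=0\}$ is nonempty. On it, $X(z)$ has spectrum $b$ and*

$$|z|^2=\rho_b^2:=\sum_{j<l\le r+1}(b_j-b_l)\le\frac{(r+1)^2b_1}{4}.$$

*(b) Suppose $r=n-1$ and all spacings of $b$ are at least $\gamma>0$. Near $\{P_b=0\}$, let $U(z)$ be a unitary matrix whose first $k$ columns span the range of $Z_{n-1}\cdots Z_k$, for each $k<n$. It is unique, and smooth in $z$, up to the phases of its columns.*

*On $\{P_b=0\}$ we have $X(z)=U(z)\operatorname{diag}(b)U(z)^*$. At such a point, for any perturbation $\dot z$, the phases can be chosen so that $\|\dot U\|_F^2\le2|\dot z|^2/\gamma$.*

The proof is in Appendix B. The next lemma turns the penalty into a constraint.

**Lemma 3.** *Let $V$ and $P\ge0$ be admissible, and suppose $P$ vanishes somewhere on $\{|z|=\rho\}$. There is a probability measure $\omega$ on $\{P=0,\ |z|=\rho\}$, invariant under every unitary map preserving $P$, such that (2) holds for $\nu\propto e^{-V}\omega$.*

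*Proof.* Let $\omega$ be a weak limit point of the probability measures proportional to $e^{-NP}$ on the sphere, as $N\to\infty$. By compactness and continuity, $\omega$ is supported on $\{P=0\}$ and inherits the symmetries of $P$. Apply Proposition 1 to $V+NP$ and pass to the limit. This is valid because all integrands are continuous. ∎

### 4.5 Step III: removing torus invariance

**Lemma 4.** *Let a torus $(\mathbb R/2\pi\mathbb Z)^m$ act by isometries preserving a probability measure. Suppose each coordinate circle moves every point at speed at most $c$. If the torus average of $f$ satisfies the Poincaré inequality with constant $C$, then $f$ satisfies it with constant $\max\{C,c^2\}$.*

*Proof.* Decompose $f$ according to the characters of the torus. The components are orthogonal both in $L^2$ and for the Dirichlet form. The trivial character gives the torus average. Any other component $\phi$ has a nonzero integer frequency $\ell$ along some coordinate circle. Differentiating along that circle gives $|\phi|\le|\ell\phi|\le c|\nabla\phi|$ pointwise. Summing over components proves the claim. ∎

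### 4.6 Proofs of main theorems

**Proof of Theorem 2, first bound.** We may assume that $\Phi$ is smooth. Indeed, convolution with a radial mollifier preserves Assumption 1 and converges uniformly on compact sets.

Put $B_1=B-\lambda_{\min}(B)I$ and $B_2=\lambda_{\max}(Y)I-Y$. After translating $U$ on both sides, we may take $B_1=\operatorname{diag}(b)$ and $B_2=\operatorname{diag}(b')$ with decreasing entries. Then

$$E(U)=\widetilde\Phi(UB_1U^*+B_2),\qquad \widetilde\Phi(M)=\Phi\big((\lambda_{\max}(Y)-\lambda_{\min}(B))I-M\big),$$

and $\widetilde\Phi$ satisfies Assumption 1.

We let the eigenvectors of both matrices vary. Take chains $z,z'$ of length $n-1$ for $b$ and $b'$. Let $K$ be the product of the two inner groups and one copy of $\mathrm U(n)$ that acts on both outer ends together. The coordinates of $X(z)+X(z')$ are moment map coordinates for this copy. Therefore

$$V=\widetilde\Phi\big(X(z)+X(z')\big)\qquad\text{and}\qquad P=P_b(z)+P_{b'}(z')$$

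are admissible. Apply Lemma 3 with $\rho^2=\rho_b^2+\rho_{b'}^2\le n^2s/4$.

The penalty $P$ is invariant under the two outer factors separately. So under $\omega$, the matrices $X(z)$ and $X(z')$ are independent and uniform on their orbits. Moreover $V=E(U(z')^*U(z))$ on $\{P=0\}$. Under $\nu$, the matrix $U(z')^*U(z)$ therefore has law $\pi$, up to diagonal unitary factors on the left and right.

Let $f$ be a smooth function on $\mathrm U(n)$ that is invariant under those diagonal factors. Define $F(z,z')=f(U(z')^*U(z))$ near $\{P=0\}$. Extend it to the sphere by multiplying by a smooth cutoff of $P$. Then $F$ is invariant under $K$ and under phases.

On $\{P=0\}$, Lemma 2(b) bounds the speed of $U(z')^*U(z)$ by

$$\sqrt{2/\gamma}\,\big(|\dot z|+|\dot z'|\big)\le\frac{2}{\sqrt\gamma}\,|(\dot z,\dot z')|.$$

Thus $|\nabla F|^2\le(4/\gamma)|\nabla f|^2$ there, and (2) gives

$$\operatorname{Var}_\pi f\le\frac{n^2s}{6\gamma}\,\mathbb E_\pi|\nabla f|^2.$$

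Multiplication by diagonal unitaries on either side preserves $\pi$, and each coordinate circle has unit speed. Since $s\ge2\gamma$, the constant above exceeds $1$. Lemma 4 extends the inequality to all $f$.

**Proof of Theorem 2, second bound.** Replace $\Phi$ by

$$\inf_{\|W'\|\le\|Y\|+\|B\|}\big\{\Phi(W')+L\|W-W'\|\big\}.$$

This function of $W$ is convex, invariant and globally $L$-Lipschitz, and it defines the same $\pi$.

Now add $(n-j)/(2nL)$ to the $j$-th largest eigenvalue of each of $B$ and $Y$. The new gap is at least $1/(2nL)$ and the new spread is at most $\Lambda/L$. By the first bound, the new measure has Poincaré constant at most $n^3\Lambda/3$.

Both perturbations are positive semidefinite with norm at most $1/(2L)$, so $E$ changes by at most $1/2$. Perturbing a potential by a function of oscillation $\theta$ multiplies the Poincaré constant by at most $e^\theta$ (Holley and Stroock, 1987). Hence $C_P(\pi)\le en^3\Lambda/3\le n^3\Lambda$. ∎

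**Proof of Theorem 4.** Take $A$ diagonal, and shift $B$ so that its eigenvalues satisfy $b_{r+1}=\dots=b_n=0$. Then $b_1=s(B)$. Use one chain of length $r$, and let $K$ be the inner group times the diagonal outer unitaries. The potential $V=-\operatorname{tr}(AX(z))$ is admissible. Lemma 3 with $P=P_b$ and $\rho=\rho_b$ gives a measure $\nu$ under which $X(z)\sim\pi_A$.

Let $f$ on $\mathcal O_B$ be invariant under conjugation by diagonal unitaries. Let $\Pi$ be the nearest-point projection onto $\mathcal O_B$. It is smooth near the orbit and commutes with conjugation, and on the orbit its derivative is an orthogonal projection. Put $F=f\circ\Pi\circ X$, cut off as before.

On $\{P_b=0\}$ we have $\|\dot X\|_F\le2\sqrt{b_1}\,|\dot z|$. So (2) gives the Poincaré inequality for $f$ with constant

$$\frac{4b_1\rho_b^2}{6}\le\frac{(r+1)^2b_1^2}{6}.$$

The $j$-th coordinate circle has squared speed $2\sum_{l\ne j}|X_{lj}|^2\le 2\|X-\tfrac{b_1}2I\|^2\le b_1^2/2$. This is below the constant above, so Lemma 4 completes the proof. ∎

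Theorems 3 and 5 are proved in Appendices C and D.

## 5 Discussions

Under log-concave, unitarily invariant noise, the posterior in matrix denoising has no bottleneck at any rank or temperature. Several questions remain.

- *Real matrices.* The literal analogue of Theorem 2 fails on $\mathrm{SO}(n)$, because changing the signs of eigenvectors produces separated modes. Whether it holds modulo signs is not addressed by our argument.
- *Dependence on rank and gap.* We do not know whether the factor $(r+1)^2$ in Theorem 4, or the factor $1/\gamma$ in Theorem 2, is necessary.
- *Entropy decay.* A log-Sobolev version of Proposition 1 would reduce the factor $\Lambda$ that we pay for a random start to a logarithm.

## Appendix A. Proof of Lemma 1

For a vector field $\xi=\xi^a\partial_a$, define

$$\operatorname{Div}\xi=\frac{e^V}{\det g}\,\partial_a\big(e^{-V}\det g\;\xi^a\big).$$

The divergence theorem gives $\mathbb E_\nu\operatorname{Div}\xi=0$.

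The group $\mathrm U(d)$ acts transitively on $\mathbb{CP}^{d-1}$ by holomorphic isometries, and our hypotheses are preserved by a unitary change of basis. Pointwise identities may therefore be checked at $w=0$. There $g^{a\bar b}=\delta_{ab}+O(|w|^2)$ and $\det g=1+O(|w|^2)$, so at that point

$$v^a=f_{\bar a},\qquad q_a=f_{a\bar b}f_b,\qquad p_a=f_{ab}f_{\bar b}.$$

It follows that, everywhere,

$$\operatorname{Div}v=g^{a\bar b}f_{a\bar b}-vV,\qquad \mathcal Lf=4\operatorname{Re}\operatorname{Div}v.$$

**Step 1: the role of the potential.** Let $T$ be a generator. With $z=(1,w)$, the function $\mu=z^*Tz/|z|^2$ has the expansion

$$\mu=T_{00}+T_{0a}w_a+T_{a0}\bar w_a+(T_{ab}-T_{00}\delta_{ab})\bar w_aw_b+O(|w|^3).$$

Thus $\mu_a=T_{0a}$ and $\mu_{ab}=0$ at the origin.

The curve $[e^{itT}(1,0)]$ has initial velocity $\dot w_a=iT_{a0}$, and $f$ is constant along it. Hence $\operatorname{Re}(iT_{a0}f_a)=0$, which says that $v\mu=\overline{T_{a0}f_a}$ is real.

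Write $V=\Psi(\mu^1,\dots,\mu^m)$. Then $vV$ is real, and so

$$\operatorname{Div}v=-\lambda f,\qquad \mathbb E[v\phi]=\lambda\,\mathbb E[f\phi]\quad\text{for all smooth }\phi. \tag{8}$$

Since $\mu^j_{ab}=0$ and each $v\mu^j$ is real, convexity of $\Psi$ gives, at the origin,

$$V_{ab}f_{\bar a}f_{\bar b}=\sum_{j,l}\partial_j\partial_l\Psi\,(v\mu^j)(v\mu^l)\ge0. \tag{9}$$

**Step 2: proof of (4).** Let $\xi^a=g^{a\bar b}\,\overline{q_b}$, so that $\xi^a=f_{\bar ac}f_{\bar c}+O(|w|^2)$. At the origin,

$$\operatorname{Div}\xi=f_{a\bar ac}f_{\bar c}+|H|^2-V_af_{\bar ac}f_{\bar c}.$$

Applying $v$ to the equation $\operatorname{Div}v=-\lambda f$ gives

$$f_{a\bar ac}f_{\bar c}-V_af_{\bar ac}f_{\bar c}-V_{ac}f_{\bar a}f_{\bar c}=-\lambda u.$$

By (9), $\operatorname{Div}\xi$ is real and at least $|H|^2-\lambda u$. Also $\xi u=\overline{q_a}(p_a+q_a)$. Taking real parts in

$$0=\mathbb E\operatorname{Div}(u\xi)=\mathbb E[\xi u+u\operatorname{Div}\xi]$$

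proves (4).

**Step 3: proofs of (5) and (6).** The formula for the inverse metric gives

$$u=(1+|w|^2)\big(f_af_{\bar a}+|w_af_a|^2\big).$$

Using $\sigma=vu-h$, we obtain

$$h=f_{a\bar b}f_{\bar a}f_b+O(|w|^2),\qquad \bar\sigma=f_{\bar a\bar b}f_af_b+2u\,w_af_a+O(|w|^2).$$

Put $\tau=f_{a\bar bc}f_{\bar a}f_bf_{\bar c}$. Applying $v=f_{\bar c}\partial_c$ at the origin yields

$$vh=\tau+|q|^2+p_a\overline{q_a},\qquad v\bar\sigma=\bar\tau+2|p|^2+2u^2.$$

The third derivatives cancel in the real part of the difference:

$$\operatorname{Re}\,v(\bar\sigma-h)=2u^2+2|p|^2-|q|^2-\operatorname{Re}\langle p,q\rangle.$$

Now (8) with $\phi=\bar\sigma-h$ gives (5). Finally $v(fu)=u^2+f(\sigma+h)$, so (8) with $\phi=fu$ gives (6). ∎

## Appendix B. Proof of Lemma 2

**Part (a).** Define the *normal chain* by letting $Z_k$ be $\operatorname{diag}(\sqrt{b_j-b_{k+1}})_{j\le k}$, padded below with zero rows. It satisfies $P_b=0$.

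Conversely, suppose $P_b(z)=0$ and $Z_1,\dots,Z_{k-1}$ are in normal form. Then $Z_k^*Z_k=\operatorname{diag}(b_j-b_{k+1})_{j\le k}$. By the polar decomposition, a suitable $Q_{k+1}$ puts $Z_k$ in normal form without changing the earlier factors. By induction, $\{P_b=0\}$ is the orbit of the normal chain under the inner and outer groups.

At the normal chain, $X=\operatorname{diag}(b)$ and

$$|z|^2=\sum_{j<l\le r+1}(b_j-b_l)=\sum_{k=1}^rk(r+1-k)(b_k-b_{k+1})\le\frac{(r+1)^2b_1}{4}.$$

**Part (b).** Near $\{P_b=0\}$ all factors are injective, so the ranges form a complete flag that depends smoothly on $z$. The flag is invariant under the inner group and equivariant under the outer factor. It therefore suffices to work at the normal chain, where we may take $U=I$.

Nearby, the first $n-1$ columns of $U$ come from Gram–Schmidt applied to $x_j=Z_{n-1}\cdots Z_je_j$. At the normal chain,

$$x_j=\Big(\prod_{m=j+1}^n\sqrt{b_j-b_m}\Big)e_j.$$

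Choose the phases so that the skew-Hermitian matrix $\dot U$ has zero diagonal. For $l>j$ we have $\dot U_{lj}=(\dot x_j)_l/|x_j|$, and the product rule gives

$$\dot U_{lj}=\sum_{k=l-1}^{n-1}\sqrt{\frac{t_{k+1}}{b_j-b_{k+1}}}\;(\dot Z_k)_{lj},\qquad t_k=\prod_{m=k+1}^n\frac{b_l-b_m}{b_j-b_m}.$$

Here $t_n=1$, $t_{l-1}=0$, and

$$\frac{t_{k+1}}{b_j-b_{k+1}}=\frac{t_{k+1}-t_k}{b_j-b_l}.$$

The squared coefficients thus sum to $1/(b_j-b_l)\le1/\gamma$. By Cauchy–Schwarz,

$$\|\dot U\|_F^2=2\sum_{j<l}|\dot U_{lj}|^2\le\frac2\gamma\sum_{j<l}\sum_{k\ge l-1}|(\dot Z_k)_{lj}|^2\le\frac2\gamma|\dot z|^2. \qquad∎$$

## Appendix C. Proof of Theorem 3

We compare Dirichlet forms by smoothing. For smooth $f$, put

$$J(U)=\mathbb E_\Omega\big(f(R(\Omega)U)-f(U)\big)^2.$$

**Step 1: the Dirichlet form of the chain.** Since $R(-\Omega)=R(\Omega)^{-1}$, the chain is reversible for $\pi$. We have $\|R(\Omega)-I\|\le2\delta$. After centering $B$ so that its norm is $s(B)/2$, we see that a proposal moves $UBU^*$ by at most $2\delta s$ in operator norm. It therefore changes $E$ by at most $1$. The Dirichlet form of the chain is at least $\mathbb E_\pi J/(4e)$.

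**Step 2: smoothing.** The skew-Hermitian matrices have real dimension $D=n^2$. Set

$$\varphi(\Omega)=\frac{D+2}{2}\Big(1-\frac{\|\Omega\|_F^2}{\delta^2}\Big),\qquad \tilde f(U)=\mathbb E_\Omega\big[\varphi(\Omega)f(R(\Omega)U)\big].$$

The variable $\|\Omega\|_F^2/\delta^2$ has law $\mathrm{Beta}(D/2,1)$, so $\mathbb E\varphi=1$ and $\mathbb E\varphi^2\le2$. Hence $(\tilde f-f)^2\le2J$.

Fix a skew-Hermitian $\xi$ with $\|\xi\|_F=1$, and let $\zeta(\Omega)=\frac12(I+\Omega)\xi(I-\Omega)$. This matrix is skew-Hermitian. The derivative of $R$ in direction $\zeta$ is

$$2(I-\Omega)^{-1}\zeta\,(I-\Omega)^{-1}=R(\Omega)\xi.$$

Since $\varphi$ vanishes on the boundary of the ball, integration by parts gives

$$\frac{d}{dt}\Big|_{t=0}\tilde f(e^{t\xi}U)=-\mathbb E_\Omega\Big[\big(f(R(\Omega)U)-f(U)\big)\operatorname{div}(\varphi\zeta)\Big].$$

We have $\|\zeta\|_F\le1$ and $|\nabla\varphi|\le(D+2)/\delta$. The derivative of $\zeta$ has operator norm at most $2$, so $|\operatorname{div}\zeta|\le2D$. As $D\ge4$ and $\delta\le1/2$, the $L^2$ norm of $\operatorname{div}(\varphi\zeta)$ is at most

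$$\frac{D+2}{\delta}+2\sqrt2\,D\le\frac{3D}{\delta}.$$

Thus $|\nabla\tilde f|^2\le36n^4\Lambda^2J$.

**Step 3: conclusion.** By Theorem 2,

$$\operatorname{Var}_\pi f\le2\operatorname{Var}_\pi\tilde f+2\,\mathbb E_\pi(f-\tilde f)^2\le73\,n^7\Lambda^3\,\mathbb E_\pi J.$$

Smooth functions are dense in $L^2(\pi)$, so the spectral gap is at least $\theta=1/(800n^7\Lambda^3)$. The chain is lazy, so its total variation distance after $t$ steps is at most $e^{Ls/2}(1-\theta)^t$. ∎

## Appendix D. Proof of Theorem 5

Take $Y$ diagonal, and write $\mathbb E$ for expectation under $\pi_{\rm fac}$. Put

$$t=\|Z\|_F,\qquad \rho^2=r\big(2\|Y\|+\sqrt{2n/\beta}\big),\qquad \mathcal E=\mathbb E|\nabla f|^2.$$

Up to an additive constant, the potential is

$$V=\beta\|Z^*Z\|_F^2-2\beta\sum_jY_{jj}(ZZ^*)_{jj}.$$

It is admissible for $\mathrm U(r)$ acting on the right together with diagonal unitaries acting on the left.

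**Step 1: a ball.** Append one complex coordinate on which the group acts trivially. The uniform measure on the sphere of radius $2\rho$ in $\mathbb C^{nr+1}$ projects to the uniform measure on the ball $\{t\le2\rho\}$. On this ball, the coordinate circles of the left torus have speed at most $2\rho$.

Let $\phi$ be $f$ minus its conditional mean on the ball. Proposition 1 and Lemma 4 give

$$\mathbb E\big[\phi^2\mathbf 1_{t\le2\rho}\big]\le4\rho^2\mathcal E.$$

**Step 2: the tail.** For $t\ge\rho$,

$$\langle Z,\nabla V\rangle\ge4\beta\Big(\frac{t^4}{r}-\|Y\|t^2\Big)\ge\frac{2\beta t^4}{r}\ge\frac{4nr\,t^2}{\rho^2}\ge2nr+\frac{t^2}{\rho^2}.$$

Let $\chi(t)=\min\{1,(t/\rho-1)_+\}$. Integrating the divergence of $\phi^2\chi e^{-V}Z$ over $\mathbb R^{2nr}$ gives

$$\mathbb E\Big[\frac{\phi^2\chi t^2}{\rho^2}\Big]\le\mathbb E\big[2\chi t|\phi||\nabla f|+\phi^2t\chi'\big]\le\frac12\mathbb E\Big[\frac{\phi^2\chi t^2}{\rho^2}\Big]+2\rho^2\mathcal E+2\,\mathbb E\big[\phi^2\mathbf 1_{t\le2\rho}\big].$$

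Since $\chi t^2/\rho^2\ge4$ for $t>2\rho$, it follows that

$$\mathbb E\big[\phi^2\mathbf 1_{t>2\rho}\big]\le\rho^2\mathcal E+\mathbb E\big[\phi^2\mathbf 1_{t\le2\rho}\big]\le5\rho^2\mathcal E.$$

Adding the two steps gives $\operatorname{Var}f\le\mathbb E\phi^2\le9\rho^2\mathcal E$. ∎
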